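# The Privacy Profile of Unclipped SGD under Gaussian or Heavy-Tailed Noise: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with $\alpha$-stable noise, $\alpha>1$, is known to be $(0,\mathcal O(1/n))$-differentially private on dissipative non-convex losses, uniformly in time and without clipping. Publishing one of the $n$ records at random meets the same guarantee. Under the same conditions on the loss, we bound $\delta$ as a function of $\epsilon\in[0,1]$, for every $\alpha\in(0,2]$, and prove matching lower bounds. For full batches, $1<\alpha<2$ and $\sqrt d/n\le\epsilon\le c$, the worst-case $\delta$ in dimension $d$ has exact order $(\sqrt d/n)^\alpha\epsilon^{1-\alpha}$. At $\epsilon=0$ its exact order is $\sqrt d/n$. A single formula extends these rates to all batch sizes. When the gradient sensitivity is bounded, we show that heavy-tailed SGD satisfies pure $(\mathcal O(1/n),0)$-differential privacy, again uniformly in time and without convexity.

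## 1 Introduction

**Context.** Let $X_n=(x_1,\dots,x_n)\in\mathcal X^n$ be a dataset and $f(\theta,x)$ a loss, with $\theta\in\mathbb R^d$. We study noisy SGD,

$$\theta_k=T_{\Omega_k}(\theta_{k-1})+\sigma\xi_k,\qquad T_\Omega(\theta):=\theta-\frac\eta b\sum_{i\in\Omega}\nabla f(\theta,x_i).\tag{1}$$

The batches $\Omega_k$ are independent uniform subsets of $\{1,\dots,n\}$ of size $b$. The $\xi_k$ are independent rotationally invariant $\alpha$-stable vectors, and $\sigma>0$. Only the last iterate is released.

For Gaussian noise, last-iterate differential privacy (DP) has been studied for convex losses (Feldman et al., 2018; Chourasia et al., 2021; Altschuler and Talwar, 2022) and for projected non-convex problems (Asoodeh and Diaz, 2023). Bertazzi et al. (2025) and Dadi and Cevher (2025) obtained time-uniform non-convex bounds on unbounded domains. Lin et al. (2025) treated unclipped least squares through a diffusion approximation. Stable noise has been used to protect linear systems (Ito et al., 2021) and static queries (Zawacki and Abed, 2025).

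The closest work is that of Şimşekli, Gürbüzbalaban, Yıldırım and Zhu (2024). They allow non-convex losses whose gradient sensitivity grows linearly in $\|\theta\|$. For $\alpha>1$ they prove that (1) is $(0,\mathcal O(1/n))$-DP uniformly in $k$. Their bound contains a factor of order $d^{(\alpha+1)/2}$ and two ergodicity constants that are not explicit. Dupuis et al. (2025) later obtained Rényi DP under stable noise. They require bounded sensitivity and, for uniformity in time, a fractional Poincaré inequality.

**Objective.** A DP guarantee is usually considered meaningful only when $\delta\ll1/n$. The results above do not say whether heavy-tailed SGD with unbounded sensitivity reaches this range. Our aim is to find the smallest $\delta$ that can be guaranteed for a given $\epsilon$, as a function of $n$, $b$ and $d$.

**Contributions.**

- We bound $\delta$ for all $\alpha\in(0,2)$ and all batch sizes, with a constant independent of $n,b,d,k$ and $\epsilon$ (Theorem 5). For full batches and fixed $\epsilon>0$, the rate improves from $n^{-1}$ to $n^{-\alpha}$ when $\alpha>1$. The range $\alpha\le1$ was not covered by Şimşekli et al. (2024).
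- We prove a matching lower bound. It applies whenever the upper bound is $\mathcal O(b/n)$ and $d\gtrsim\log(1+n\epsilon/b)$. The Gaussian case also has a two-sided estimate (Theorem 6).
- For $\epsilon=0$ and $\alpha>1$, we give a fully explicit bound of the optimal order $\sqrt d/n$ (Proposition 7).
- Under bounded sensitivity and $\alpha<2$, we prove time-uniform pure DP with $\epsilon=\mathcal O(1/n)$ for every batch size (Theorem 8).

## 2 Technical Background

### 2.1 Differential privacy and privacy profiles

For probability measures $\mu,\nu$ and $\epsilon\ge0$, let

$$\mathsf H_\epsilon(\mu\|\nu):=\sup_E\{\mu(E)-e^\epsilon\nu(E)\}=\sup_{0\le\varphi\le1}\{\mu(\varphi)-e^\epsilon\nu(\varphi)\}.$$

We use the same notation for random variables. This divergence is jointly convex, is nonincreasing in $\epsilon$, and does not increase under a common Markov kernel. At $\epsilon=0$ it is the total variation distance.

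Let $\hat\theta_k$ follow (1) on a dataset $\hat X_n$ that differs from $X_n$ in one entry. The *time-uniform privacy profile* is

$$\delta(\epsilon):=\sup_{k\ge1}\ \sup_{X_n,\hat X_n}\mathsf H_\epsilon(\hat\theta_k\|\theta_k).$$

Releasing $\theta_k$ is $(\epsilon,\delta)$-DP for every $k$ exactly when $\delta\ge\delta(\epsilon)$.

### 2.2 Markov kernels

Define $Qg(y):=\mathbb E g(y+\sigma\xi_1)$ and $Pg(\theta):=\mathbb E_\Omega\,Qg(T_\Omega\theta)$. Thus $P$ is the transition kernel of (1). We write $\hat P$ and $\hat T_\Omega$ for the corresponding objects on $\hat X_n$. The quantity

$$\Delta_t(r,s):=\sup_{\|y-y'\|\le r}\mathsf H_s\big(QP^t(y,\cdot)\,\|\,QP^t(y',\cdot)\big)$$

measures how visible a displacement of size $r$ remains after $t$ further iterations. It is nondecreasing in $r$ and nonincreasing in $s$ and $t$.

### 2.3 Stable distributions

The noise satisfies $\mathbb E e^{\mathrm i\langle u,\xi\rangle}=e^{-\|u\|^\alpha}$, with $\alpha\in(0,2]$. We use the following standard facts (Samorodnitsky and Taqqu, 1994). One can write $\xi=\sqrt{2A}\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $A>0$ and

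$$\mathbb Ee^{-uA}=e^{-u^{\alpha/2}}\quad(u\ge0),\qquad \mathbb EA^{-s}=\frac{\Gamma(1+2s/\alpha)}{\Gamma(1+s)}\quad(s>-\alpha/2).\tag{2}$$

If $\alpha=2$, then $A=1$. If $\alpha<2$, then $\mathbb P(A\le1)>0$ and $\mathbb P(A>u)\asymp u^{-\alpha/2}$ for $u\ge1$.

We have $\mathbb E\|G\|^\alpha\le d^{\alpha/2}$, and $\mathbb P(\|G\|^2\ge d/2)\ge1/12$ by the Paley–Zygmund inequality. Conditioning on $G$ therefore gives, for $\alpha<2$,

$$\mathbb P(\|\xi\|>u)\le C(\sqrt d/u)^\alpha\quad(u>0),\qquad \mathbb P(\|\xi\|>u)\ge c(\sqrt d/u)^\alpha\quad(u\ge\sqrt d),\tag{3}$$

with constants depending only on $\alpha$. Below, $Z$ is an independent scalar standard Gaussian variable and $y^{(i)}$ is the $i$-th coordinate of $y$.

## 3 Main Assumptions

The conditions on the loss are those of Şimşekli et al. (2024).

**Assumption 1.** The set $\mathcal X$ has diameter at most $D\in(0,\infty)$, each $f(\cdot,x)$ is differentiable, and for some $K_1,K_2>0$,

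$$\|\nabla f(\theta,x)-\nabla f(\theta',x')\|\le K_1\|\theta-\theta'\|+K_2\|x-x'\|(\|\theta\|+\|\theta'\|+1).$$

**Assumption 2.** For some $m>0$ and $B,K\ge0$, we have $\|\nabla f(0,x)\|\le B$ and

$$\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge m\|\theta-\theta'\|^2-K.$$

Their theorems also use a point at which all per-sample gradients vanish, a condition they describe as optional. We do not use it.

The initial point $\theta_0$ is always independent of the data, the batches and the noise. The next condition says that its tails are no heavier than those of the noise.

**Assumption 3.** For some $B_0\ge0$, the norm $\|\theta_0\|$ is stochastically dominated by $B_0(\sqrt d+\|\xi\|)$.

Unless stated otherwise, Assumptions 1–3 hold and $0<\eta<m/K_1^2$. The positive constants $c,C,c_0,\dots$, and those implicit in $\asymp$, depend only on $\alpha,\sigma,\eta$ and the constants in the assumptions. **They do not depend on $n,b,d,k$ or $\epsilon$.** Constants written $C_d$ may also depend on $d$.

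We write $\delta^\star(\epsilon)$ for the supremum of $\delta(\epsilon)$ over all data spaces, losses and initial laws that satisfy the assumptions with the given constants. Finally, set

$$q:=\frac bn,\qquad h:=\frac{\sqrt d}b,\qquad \lambda:=\log\Big(1+\frac\epsilon q\Big),$$

$$\kappa:=1-\frac{\eta m}4,\qquad R:=\max\Big\{\sigma,2\sqrt{K/m}\Big\},\qquad p:=\mathbb P\big(2\sigma|\xi^{(1)}|\ge R\big),\qquad\rho:=1-\frac{\eta mp}{12}.$$

The last four numbers do not depend on $d$.

## 4 Privacy Profile of Noisy Gradient Descent

The upper bounds rest on three lemmas. We state them for general $b$, since Section 5 uses them too.

**Splitting the privacy budget over time.** Define the local sensitivity

$$S(\theta):=\sup_{x,x'}\|\nabla f(\theta,x)-\nabla f(\theta,x')\|\le K_2D(1+2\|\theta\|).$$

The first lemma combines the telescoping argument of Markov chain perturbation theory (Rudolf and Schweizer, 2018) with the subsampling argument of Balle et al. (2018).

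**Lemma 1.** *Let $\epsilon\ge0$, and let $w_t\ge0$ satisfy $\sum_{t\ge0}w_t\le1$. Put $r_t:=\eta S(\hat\theta_{k-1-t})/b$ and $\lambda_t:=\log(1+w_t\epsilon/q)$. Then $\lambda_t\ge w_t\lambda$, and*

$$\mathsf H_\epsilon(\hat\theta_k\|\theta_k)\le e^\epsilon q\sum_{t=0}^{k-1}\mathbb E\,\Delta_t(r_t,\lambda_t).$$

**How fast a displacement is forgotten.** Part (i) of the next lemma is a reflection coupling estimate of the type used by Eberle and Majka (2019), Durmus et al. (2021) and Huang et al. (2022). Part (ii) adds a bound that is quadratic in $r$, which is what takes $\delta$ below $1/n$. Part (iii) carries the controlled reflection coupling of Conforti (2023) over to stable noise.

**Lemma 2.**

*(i) $\Delta_t(r,0)\le M\rho^tr$, where $M:=\sigma^{-1}\big(\frac12+\frac1\pi\Gamma(1+\frac1\alpha)\big)$.*

*(ii) $\Delta_t(r,s)\le C\min\{1,\ \rho^tr,\ \rho^{t/2}r^2/s\}$, the last term being omitted if $s=0$.*

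*(iii) There are $M_*\ge1$ and $\rho_*\in[\kappa,1)$ such that, for every measurable $g$ bounded away from $0$ and $\infty$,*

$$\operatorname{Lip}(\log QP^tg)\le M_*\rho_*^t\operatorname{Lip}(\log Qg).$$

*These two constants may depend on $d$ if $\alpha<2$, but not if $\alpha=2$.*

**Size of the sensitivity along the trajectory.**

**Lemma 3.** *The following hold for every dataset, every $j\ge0$ and every $u>0$.*

*(i) If $\alpha<2$, then $\mathbb P(S(\theta_j)>u)\le C(\sqrt d/u)^\alpha$.*

*(ii) If $\alpha=2$, then $\mathbb P\big(S(\theta_j)>C(\sqrt d+u)\big)\le e^{-u^2}$.*

*(iii) If $\alpha>1$, then, without Assumption 3,*

$$\mathbb E\|\theta_j\|\le\mathbb E\|\theta_0\|+\frac4{\eta m}\Big(R+\eta B+\sigma\Gamma(1-\tfrac1\alpha)\sqrt d\Big).$$

**Privacy guarantee for noisy GD.**

**Theorem 4.** *Let $b=n\ge\sqrt d$, so that $h=\sqrt d/n$, and let $\epsilon\in[0,1]$. Then*

$$\delta^\star(\epsilon)\le C\cdot\begin{cases}h^\alpha,&0<\alpha<1,\\[2pt] h\log\big(1+\frac1{h+\epsilon}\big),&\alpha=1,\\[2pt] h^\alpha(h+\epsilon)^{1-\alpha},&1<\alpha<2,\\[2pt] h\exp\big(-c\min\{n^2\epsilon^2/d,\ n\epsilon\}\big),&\alpha=2.\end{cases}$$

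*If $m<K_1$, the reverse inequalities hold with other constants, provided that $\epsilon\le c_0d$ when $\alpha<2$.*

Şimşekli et al. (2024) suggested, from the form of their bound, that heavier tails may weaken the dependence on $d$. Theorem 4 shows that they bring no gain in the worst-case rate. At $\epsilon=0$ the rate is $\sqrt d/n$ for all $\alpha\in(1,2]$. At a fixed $\epsilon>0$ it is $(\sqrt d/n)^\alpha$, which increases as $\alpha$ decreases.

The exponent has a simple interpretation. With probability of order $(\sqrt d/n)^\alpha$, a recent jump has carried the iterate to distance $n$. At that distance, one record shifts the update by as much as the noise scale.

## 5 Privacy Profile of Noisy Stochastic Gradient Descent

Our main result covers every batch size. Define

$$\Psi_\alpha(h,\lambda):=\int_0^1\log\bigg(1+\Big(\frac{h\sqrt{1+\lambda}}{u+\lambda}\Big)^{\alpha}\bigg)\,\mathrm du.$$

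**Theorem 5.** *Let $\alpha\in(0,2)$. For all $d\ge1$, $1\le b\le n$ and $\epsilon\in[0,1]$,*

$$\delta^\star(\epsilon)\le C\,\frac bn\,\Psi_\alpha(h,\lambda).\tag{4}$$

*If $m<K_1$, there is $c_0>0$ such that, whenever $\lambda\le c_0d$,*

$$\delta^\star(\epsilon)\ge c\,\frac bn\,\min\{1,\Psi_\alpha(h,\lambda)\}.\tag{5}$$

Lemma 10 evaluates $\Psi_\alpha$. For example, if $1<\alpha<2$, $b\ge\sqrt d$, and the conditions of (5) hold, then

$$\delta^\star(\epsilon)\asymp\begin{cases}\sqrt d/n,&0\le\epsilon\le\sqrt d/n,\\[2pt] (\sqrt d/n)^\alpha\,\epsilon^{1-\alpha},&\sqrt d/n\le\epsilon\le b/n,\\[2pt] \dfrac bn\Big(\dfrac d{b^2\log(1+n\epsilon/b)}\Big)^{\alpha/2},&b/n\le\epsilon\le1.\end{cases}$$

For fixed $d$, $\epsilon>0$ and $\alpha\in(1,2)$, the bound (4) is $o(1/n)$ uniformly in $b$. When $\Psi_\alpha>1$, the bounds (4) and (5) differ by a factor of at most $C\log(2+d)$.

The lower bound is attained at $k=2$ from $\theta_0=0$, by a loss that may depend on $n,b,d$ and $\epsilon$. This loss is smooth and strongly convex, and all its per-sample gradients vanish at the origin. So neither convexity nor a common stationary point improves the rate.

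For Gaussian noise, the power law is replaced by an exponential.

**Theorem 6.** *Let $\alpha=2$, $\epsilon\in[0,1]$ and $z:=\min\{\lambda^2/h^2,\ b\lambda\}$. There is $c_0>0$ such that, whenever $h^2\le\max\{1,c_0\lambda\}$,*

$$c\,\frac{\sqrt d}n\,e^{-Cz}\le\delta^\star(\epsilon)\le C\,\frac{\sqrt d}n\,e^{-cz}.$$

*The lower bound assumes $m<K_1$.*

At $\epsilon=0$ every constant can be written out. The next statement applies whenever the theorems of Şimşekli et al. (2024) do.

**Proposition 7.** *Let $\alpha\in(1,2]$, and replace Assumption 3 by $\mathbb E\|\theta_0\|<\infty$. For every batch size,*

$$\delta(0)\le\frac1n\cdot\frac{12K_2D}{m\sigma p}\bigg(1+2\mathbb E\|\theta_0\|+\frac8{\eta m}\Big(R+\eta B+\sigma\Gamma(1-\tfrac1\alpha)\sqrt d\Big)\bigg).$$

### 5.1 Fixed dimension and pure DP

If the constants may depend on $d$, the polynomial decay of the stable density gives more.

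**Theorem 8.** *Let $\alpha\in(0,2)$ and $1\le b\le n$.*

*(i) For $b/n\le\epsilon\le1$,*

$$\delta^\star(\epsilon)\le C_d\,\frac{b^{1-\alpha}}n\Big(\frac b{n\epsilon}\Big)^{\alpha/(d+\alpha)}.$$

*(ii) If $\sup_\theta S(\theta)\le S_0<\infty$, then $\theta_k$ is $(C_d/n,\,0)$-DP for every $k$. Here $C_d$ also depends on $S_0$.*

For fixed $d,b,\epsilon$, part (i) gives $\delta=\mathcal O(n^{-1-\alpha/(d+\alpha)})$. Hence the restriction on $\lambda$ in (5) cannot simply be dropped. Part (ii) covers any smooth Lipschitz loss with an $\ell_2$ penalty that satisfies Assumption 1, such as regularized logistic regression. It has no Gaussian analogue, because two distinct translates of a Gaussian have an unbounded likelihood ratio.

### 5.2 Comparison to prior work on Rényi DP

Under bounded sensitivity and a fractional Poincaré inequality, Dupuis et al. (2025) bound the Rényi divergence of order $\beta$ by $\mathcal O(\beta^2d^{1-\alpha/2}/n^2)$ for stable noise. Their bound has a further factor that may depend on $d$, $\beta$ and the time horizon.

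Pure $\epsilon$-DP implies a Rényi bound of $\beta\epsilon^2/2$ (Bun and Steinke, 2016). Theorem 8(ii) therefore gives $C_d\beta/n^2$ for all orders and all horizons at once. It assumes smoothness and dissipativity of the loss in place of a functional inequality, but we claim no favorable dependence of $C_d$ on $d$. Theorems 4–6 allow unbounded sensitivity, which their results exclude.

## 6 Conclusion

We determined the worst-case privacy profile of unclipped noisy SGD over a wide range of $n,b,d$ and $\epsilon$. With linearly growing sensitivity, $\delta$ decays polynomially at a rate set by the tail index. With bounded sensitivity, heavy tails give $\delta=0$. We did not optimize the constants in $\eta$, $\sigma$ or $\alpha$. The exact heavy-tailed rate remains open when $\lambda>c_0d$, as does the logarithmic factor when $\Psi_\alpha>1$.

## Appendix

- Appendix A proves Lemmas 1–3.
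- Appendix B proves the upper bounds.
- Appendix C proves the lower bounds and deduces Theorem 4.
- Appendix D contains two technical lemmas.

## A Proofs of the Lemmas of Section 4

Letting $\|\theta-\theta'\|\to\infty$ in Assumptions 1 and 2 shows that $m\le K_1$. Hence $\eta m\le\eta K_1<1$. Expanding the square gives

$$\|T_\Omega\theta-T_\Omega\theta'\|^2\le(1-\eta m)\|\theta-\theta'\|^2+2\eta K.$$

Since $2\eta K\le\eta mR^2/2$ and $1-\eta m/2\le\kappa^2$, it follows that

$$\|T_\Omega\theta-T_\Omega\theta'\|\le\kappa\max\{\|\theta-\theta'\|,R\}.\tag{6}$$

### A.1 Proof of Lemma 1

The inequality $\lambda_t\ge w_t\lambda$ follows from concavity of the logarithm.

Suppose the datasets differ at index $i$. Let $\Omega$ be uniform among the batches containing $i$. If $b<n$, obtain $\Omega'$ by replacing $i$ with a uniform index outside $\Omega$. Then $\Omega'$ is uniform among the batches avoiding $i$. If $b=n$, put $\Omega'=\Omega$.

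Fix $\theta$ and a Borel set $E$, let $g=QP^t1_E$, and set

$$\hat u=\mathbb Eg(\hat T_\Omega\theta),\qquad u=\mathbb Eg(T_\Omega\theta),\qquad u'=\mathbb Eg(T_{\Omega'}\theta).$$

The point $\hat T_\Omega\theta$ is within $\eta S(\theta)/b$ of both $T_\Omega\theta$ and $T_{\Omega'}\theta$. With $\Delta=\Delta_t(\eta S(\theta)/b,\lambda_t)$, we get

$$\hat u\le e^{\lambda_t}\min\{u,u'\}+\Delta\le u+(w_t\epsilon/q)\min\{u,u'\}+\Delta.$$

Now $\hat PP^t1_E(\theta)=q\hat u+(1-q)u'$ and $P^{t+1}1_E(\theta)=qu+(1-q)u'\ge\min\{u,u'\}$. Therefore

$$\hat PP^t1_E(\theta)\le e^{w_t\epsilon}P^{t+1}1_E(\theta)+q\Delta.$$

Put $\mu_t=\mathrm{Law}(\hat\theta_{k-t})P^t$. Integrating against the law of $\hat\theta_{k-1-t}$ gives

$$\mu_t(E)\le e^{w_t\epsilon}\mu_{t+1}(E)+q\,\mathbb E\Delta_t(r_t,\lambda_t).$$

Since $\mu_0=\mathrm{Law}(\hat\theta_k)$ and $\mu_k=\mathrm{Law}(\theta_k)$, iterating proves the lemma. ∎

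### A.2 Proof of Lemma 2

Let $N_v$ denote convolution with $\mathcal N(0,vI_d)$. For $a>0$, define

$$[u]_a:=\sup_{y,y'}\frac{|u(y)-u(y')|}{a+\|y-y'\|},\qquad\omega_v(r):=r+a\,\mathbb P(2\sqrt v|Z|<r).\tag{7}$$

The function $\omega_v(r)$ is increasing in $r$ and nonincreasing in $v$.

Given a random variable $V>0$ with $\mathbb EV^{-1/2}<\infty$, put

$$p_V=\mathbb P(2\sqrt V|Z|\ge R),\qquad a=2R/p_V,\qquad\rho_V=1-(1-\kappa)p_V/3,\qquad\bar\omega=\mathbb E\,\omega_V.$$

We claim that

$$\bar\omega(r)\le\big(1+a\,\mathbb E(2\pi V)^{-1/2}\big)r,\qquad\bar\omega(\kappa\max\{r,R\})\le\rho_V(a+r).\tag{8}$$

The first inequality holds because the density of $Z$ is at most $(2\pi)^{-1/2}$. For the second, if $r\le R$, the left side is at most $R+a(1-p_V)=a(1-p_V/2)$. If $r>R$, it is at most $a+\kappa r$, and $r/(a+r)\ge R/(a+R)\ge p_V/3$.

*Part (i).* Take $V=2\sigma^2A$. Then $Q=\mathbb EN_V$, $p_V=p$ and $\rho_V=\rho$. By Lemma 9, every bounded measurable $u$ satisfies

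$$|Qu(y)-Qu(y')|\le[u]_a\,\bar\omega(\|y-y'\|).$$

With (6) and (8), this gives $[Pu]_a\le\rho[u]_a$. Since $[1_E]_a\le1/a\le1/(2\sigma)$, the first inequality of (8) and formula (2) yield

$$\operatorname{Lip}(QP^t1_E)\le\big(a^{-1}+\mathbb E(2\pi V)^{-1/2}\big)\rho^t\le M\rho^t.$$

*Part (ii).* Only the quadratic bound needs proof. For $\mu\ge0$, $s>0$ and $L=\mu^2/2+\mu Z$,

$$\mathsf H_s\big(\mathcal N(\mu,1)\|\mathcal N(0,1)\big)=\mathbb E(1-e^{s-L})_+\le s^{-j}\,\mathbb E\min\{|L|^j,|L|^{j+1}\},\qquad j=1,2.$$

Treating $\mu\le1$ and $\mu>1$ separately, the last expectation is at most $C\mu^2$ for $j=1$ and $C(\mu^3+\mu^4)$ for $j=2$. We apply this conditionally on $A$, with $\mu\le r/(\sigma\sqrt{2A})$. Convexity and (2) give

$$\Delta_0(r,s)\le C\min\{r^2/s,\ (r^3+r^4)/s^2\}.\tag{9}$$

Next, start from $y,y'$ with $\|y-y'\|\le r$. Repeat $t$ times the operation of adding a common noise vector and then applying a common random map $T_\Omega$. By (6), the resulting points satisfy

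$$QP^t(y,\cdot)=\mathbb EQ(y_t,\cdot),\quad QP^t(y',\cdot)=\mathbb EQ(y'_t,\cdot),\quad\|y_t-y_t'\|\le\max\{\kappa^tr,R\}.\tag{10}$$

Hence $\Delta_t(r,s)\le\Delta_0(\max\{\kappa^tr,R\},s)$.

If $\kappa^{t/2}r\ge R$, then (9) gives $\Delta_t(r,s)\le C\kappa^tr^2/s$. This suffices because $\kappa\le\rho$.

Otherwise, using also $\Delta_t\le\Delta_0$, we get $\Delta_t(r,s)\le\Delta_0(\min\{r,R\},s)\le Cr^3/s^2$. The geometric mean of this bound and the bound of part (i) is $C\rho^{t/2}r^2/s$.

*Part (iii).* Let $\nu$ be the law of $2\sigma^2A$. This time, take $V$ with law $\nu_*(\mathrm dv)\propto v^{-d/2}\nu(\mathrm dv)$. By (2), this law is well defined and $\mathbb EV^{-1/2}<\infty$. If $\alpha=2$, then $\nu_*=\nu$. Put $\rho_*=\rho_V$.

Suppose first that $\log g$ is bounded and Lipschitz. Fix $y,y'$ at distance $r$, and define the probability measure

$$\nu_y(\mathrm dv)=\frac{N_vg(y)}{Qg(y)}\,\nu(\mathrm dv).$$

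By Jensen's inequality and Lemma 9,

$$\log\frac{Qg(y)}{Qg(y')}=-\log\int\frac{N_vg(y')}{N_vg(y)}\,\nu_y(\mathrm dv)\le[\log g]_a\int\omega_v(r)\,\nu_y(\mathrm dv).$$

The density $\mathrm d\nu_y/\mathrm d\nu_*$ is proportional to $\int g(x)e^{-\|x-y\|^2/(2v)}\mathrm dx$, which is nondecreasing in $v$. Since $\omega_v(r)$ is nonincreasing in $v$, Chebyshev's association inequality bounds the last integral by $\bar\omega(r)$.

A bound on a ratio that holds for every $\Omega$ survives averaging the numerator and denominator over $\Omega$. So (6) and (8) give

$$[\log Pg]_a\le\rho_*[\log g]_a,\qquad\operatorname{Lip}(\log Qg)\le\big(1+a\,\mathbb E(2\pi V)^{-1/2}\big)[\log g]_a.\tag{11}$$

Now let $g$ be as in the statement. The proof of (i) shows that $Q$ maps bounded functions to Lipschitz functions. Thus $\log P^jg$ is bounded and Lipschitz for $j\ge1$. By (6) and $a\ge R$, we also have $[\log Pg]_a\le\operatorname{Lip}(\log Qg)$. Applying (11) to $Pg,\dots,P^tg$ proves the claim with $M_*=\big(1+a\,\mathbb E(2\pi V)^{-1/2}\big)/\rho_*$. ∎

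### A.3 Proof of Lemma 3

By (6), $\|T_\Omega\theta\|\le\kappa\|\theta\|+R+\eta B$. Hence

$$\|\theta_j\|\le\kappa^j\|\theta_0\|+\frac{R+\eta B}{1-\kappa}+\sigma\sum_{i=0}^{j-1}\kappa^i\|\xi_{j-i}\|.$$

Part (iii) follows, because (2) gives $\mathbb E\|\xi\|\le\Gamma(1-1/\alpha)\sqrt d$.

Under Assumption 3, $S(\theta_j)$ is stochastically dominated by $C(\sqrt d+\Sigma)$, where $\Sigma=\sum_{i=0}^j\kappa^i\|\xi_i'\|$ and the $\xi_i'$ are independent copies of $\xi$. If $\alpha<2$, then (3) gives

$$\mathbb P(\Sigma>u)\le\sum_{i\ge0}\mathbb P\big(\|\xi\|>(1-\sqrt\kappa)\kappa^{-i/2}u\big)\le C(\sqrt d/u)^\alpha.$$

This proves (i), which is trivial for $u\le C\sqrt d$. If $\alpha=2$, then $\Sigma$ is a $C$-Lipschitz function of a standard Gaussian vector and has mean at most $C\sqrt d$. Gaussian concentration gives (ii). ∎

## B Proofs of the Upper Bounds

### B.1 Proof of (4)

Use Lemma 1 with $w_t=(1-\rho^{1/4})\rho^{t/4}$. Let $\phi(u)=\min\{1,u,u^2/\lambda\}$, with the last term omitted if $\lambda=0$. Lemma 2(ii) gives

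$$\Delta_t(r,\lambda_t)\le\Delta_t(r,w_t\lambda)\le C\phi(\rho^{t/8}r).$$

Let $\psi(u)=\log(1+(h/u)^\alpha)$. By Lemma 3(i),

$$\sum_t\mathbb P(\rho^{t/8}r_t>u)\le C\sum_{t\ge0}\min\{1,\rho^{\alpha t/8}(h/u)^\alpha\}\le C\psi(u).$$

Therefore

$$\delta(\epsilon)\le Cq\int_0^\infty\psi(u)\phi'(u)\,\mathrm du.$$

The function $\psi$ is decreasing, and $\psi(vu)\le v^{-\alpha}\psi(u)$ for $0<v\le1$.

If $\lambda\ge1$, the integral equals $\int_0^12v\,\psi(v\sqrt\lambda)\,\mathrm dv\le\frac2{2-\alpha}\psi(\sqrt\lambda)$. By Lemma 10(i), this is at most $C\Psi_\alpha$.

If $\lambda<1$, the integral is at most $\frac2{2-\alpha}\lambda\psi(\lambda)+\int_\lambda^1\psi$, where the first term is absent if $\lambda=0$. Both terms are at most $C\Psi_\alpha$, because

$$\Psi_\alpha\ge\int_\lambda^{1+\lambda}\psi\ge\lambda\psi(2\lambda)\ge2^{-\alpha}\lambda\psi(\lambda).\qquad∎$$

### B.2 Proof of Proposition 7

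Lemmas 1 and 2 do not use Assumption 3. At $\epsilon=0$ they give

$$\mathsf H_0(\hat\theta_k\|\theta_k)\le\frac{M\eta K_2D}{n(1-\rho)}\Big(1+2\sup_j\mathbb E\|\hat\theta_j\|\Big).$$

For $\alpha>1$ we have $M\le1/\sigma$. It remains to insert Lemma 3(iii) and the value of $\rho$. ∎

### B.3 Proof of the upper bound in Theorem 6

Let $c_0\in(0,1)$ be fixed below, and put $\zeta=c_0^2z$. If $\zeta\le1$, the claim follows from Proposition 7.

Assume $\zeta>1$. Then $h^2\le c_0\lambda$. Indeed, this is the hypothesis when $h>1$, while for $h\le1$ we have $h^2\le h<c_0\lambda$. Using $d=b^2h^2$ and the definition of $z$, we obtain

$$(d+\zeta)(\lambda+\zeta)\le4c_0b^2\lambda^2.\tag{12}$$

Let $g_0=Q1_E$, so that $\nabla g_0(y)=(\sqrt2\sigma)^{-1}\mathbb E[G\,1_E(y+\sqrt2\sigma G)]$. For an event $F$, a unit vector $\mathbf e$ and $u>0$, Jensen's inequality gives

$$u\,\mathbb E[\langle\mathbf e,G\rangle\mid F]\le u^2/2+\log(1/\mathbb P(F)).$$

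Optimizing in $u$ yields $\|\nabla g_0\|\le\sigma^{-1}g_0\sqrt{\log(1/g_0)}$. For $s\ge1$ and $x\in[0,1]$, we have $x\sqrt{\log(1/x)}\le\sqrt s\max\{x,e^{-s}\}$. Hence

$$\operatorname{Lip}\big(\log Q(1_E+e^{-s})\big)\le\sqrt s/\sigma.$$

Choose

$$s=\lambda+\zeta,\qquad w_t=(1-\rho_*)\rho_*^t,\qquad\bar r=\frac{(1-\rho_*)\sigma\lambda}{M_*\sqrt s}.$$

By Lemma 2(iii), the values of $QP^t1_E+e^{-s}$ at points within distance $\bar r$ have ratio at most $e^{w_t\lambda}$. Thus, for $r\le\bar r$,

$$\Delta_t(r,w_t\lambda)\le(e^{w_t\lambda}-1)e^{-s}\le w_t\lambda e^{-\zeta}.$$

By (12), $b^2\bar r^2\ge c(d+\zeta)/c_0$ with $c$ independent of $c_0$. For $c_0$ small enough, Lemma 3(ii) therefore gives $\mathbb P(r_t>\bar r)\le e^{-2\zeta}$. It also gives $\mathbb Er_t^2\le Ch^2$. By Lemma 2(i) and Cauchy–Schwarz, the event $\{r_t>\bar r\}$ contributes at most $C\rho^the^{-\zeta}$ to $\mathbb E\Delta_t(r_t,\lambda_t)$.

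Lemma 1 now yields $\delta(\epsilon)\le Cq(\lambda+h)e^{-c_0^2z}$. Finally, $qh=\sqrt d/n$ and $\lambda\le h(1+z)$, and the factor $2+z$ is absorbed by the exponential. ∎

### B.4 Proof of Theorem 8

Write the density of $\xi$ as $\mathsf p_d(\|x\|)$. It satisfies $\mathsf p_d(r)\asymp(1+r)^{-d-\alpha}$, with constants depending on $d$ and $\alpha$ (Blumenthal and Getoor, 1960). Differentiating the Gaussian mixture gives $\mathsf p_d'(r)=-2\pi r\,\mathsf p_{d+2}(r)$ (see also Bogdan and Jakubowski, 2007). Hence $|(\log\mathsf p_d)'|\le C_d$. For bounded $g\ge0$ and $\|y-y'\|\le r$, these facts imply

$$Qg(y)\le\min\{e^{C_dr},\ C_d(1+r)^{d+\alpha}\}\,Qg(y').$$

Let $g_t=QP^t1_E$ and $x=\rho_*^tr$. Apply Lemma 2(iii) to $1_E+u$ and let $u\downarrow0$. This gives $g_t(y)\le e^{C_dx}g_t(y')$. The coupling (10), together with $\kappa\le\rho_*$, gives $g_t(y)\le C_d(1+R+x)^{d+\alpha}g_t(y')$.

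Use the first estimate for $x\le1$ and the second for $x>1$. For some $C_d\ge1$ we get

$$g_t(y)\le\big(1+C_d\max\{x,x^{d+\alpha}\}\big)g_t(y').$$

Consequently,

$$\Delta_t(r,\lambda_t)=0\quad\text{whenever}\quad C_d\max\{x,x^{d+\alpha}\}\le w_t\epsilon/q.\tag{13}$$

Take $w_t=(1-\rho_*^{1/2})\rho_*^{t/2}$.

For (i), we have $\epsilon/q\ge1$. The condition in (13) then holds if $x\le C_d^{-1}w_t(\epsilon/q)^{1/(d+\alpha)}$. Lemmas 1 and 3(i) give, after enlarging $C_d$,

$$\delta(\epsilon)\le eq\sum_t\mathbb P\Big(r_t>C_d^{-1}\rho_*^{-t/2}(\epsilon/q)^{1/(d+\alpha)}\Big)\le C_d\,q\,b^{-\alpha}(q/\epsilon)^{\alpha/(d+\alpha)}.$$

For (ii), we have $r_t\le\eta S_0/b$. The left side of the condition in (13) is then at most $C_d\rho_*^t/b$, while its right side is $w_tn\epsilon/b$. If $n\epsilon$ exceeds a large enough constant $C_d$, every term in Lemma 1 vanishes. ∎

## C Proofs of the Lower Bounds

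Throughout this section, $m<K_1$. Put

$$a=1-\eta(m+K_1)/2\in(0,1),\qquad\gamma=\eta\min\{(K_1-m)/4,\ K_2D\}\in(0,1/4).$$

### C.1 A family of losses

Let $\tau:\mathbb R\to\mathbb R$ and $\Upsilon:\mathbb R^d\to\mathbb R$ be smooth, with

$$\tau(0)=0,\qquad|\tau'-a|\le\gamma,\qquad\nabla\Upsilon(0)=0,\qquad\|\nabla^2\Upsilon\|_{\rm op}\le\gamma.\tag{14}$$

On $\mathcal X=\{0,D\}$, define

$$f(\sigma y,x)=\frac{\sigma^2}\eta\bigg(\frac{\|y\|^2}2-\sum_{i=1}^d\int_0^{y^{(i)}}\tau(u)\,\mathrm du-\frac xD\Upsilon(y)\bigg).$$

The Hessian of $f(\cdot,x)$ lies between $mI_d$ and $K_1I_d$. Moreover, $\nabla f(0,x)=0$ and

$$\|\nabla f(\theta,D)-\nabla f(\theta,0)\|\le\gamma\|\theta\|/\eta\le K_2D\|\theta\|.$$

So Assumptions 1–3 hold with $\theta_0=0$.

Take $X_n=(0,\dots,0)$ and $\hat X_n=(D,0,\dots,0)$. With $\tau$ acting coordinatewise and $v=\nabla\Upsilon/b$, put

$$Y_0=\tau(\xi_1)+\xi_2,\qquad Y_1=Y_0+v(\xi_1).$$

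Then $\theta_2/\sigma$ has the law of $Y_0$, and $\hat\theta_2/\sigma$ has law $(1-q)\mathrm{Law}(Y_0)+q\,\mathrm{Law}(Y_1)$. For $\epsilon\le1$ we have $1+(e^\epsilon-1)/q\le1+2\epsilon/q\le e^{2\lambda}$. Therefore

$$\delta^\star(\epsilon)\ge q\,\mathsf H_{2\lambda}(Y_1\|Y_0).\tag{15}$$

### C.2 Proof of (5)

Far from the origin the stable density is nearly flat, so a shift is hard to detect. We make it detectable by letting the gradient step imprint a periodic pattern on the density. Choose

$$\tau(u)=au-\gamma\sin(au).$$

This function is odd and satisfies (14). Also $a|u|/2\le|\tau(u)|\le2|u|$.

For $w\in(0,\pi)$ we have $0<w-\gamma\sin w<w$. By symmetry and periodicity, $\cos\tau(u)\ge\cos(au)$ for all $u$, with strict inequality almost everywhere. Hence

$$\cos\tau=J+\Pi',\tag{16}$$

where $J>0$ is the mean over a period and $\Pi$ is smooth and periodic.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

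**Case 1: $\lambda\le1/\Lambda$.** The constant $\Lambda\ge1$ is fixed in Step 3. Until then, no constant depends on it. Set

$$r_0=\Lambda\max\{\sqrt d,b\lambda\},\qquad\phi(r)=\chi(r/r_0)\frac r{b+r},\qquad\Upsilon(y)=\gamma_1b\,y^{(1)}\phi(\|y\|),$$

$$\mathsf m(y)=\min\{1,\|y\|/b\}\,1\{\|y\|>r_0\},\qquad I=\mathbb E\,\mathsf m(\xi).$$

With $r=\|y\|$, the quantities $\phi$, $r|\phi'|$ and $r^2|\phi''|$ are at most $C\mathsf m(y)$. So for a small enough constant $\gamma_1>0$,

$$\|v\|\le\frac a4\mathsf m,\qquad\|\nabla v(y)\|_{\rm op}\le\frac{\gamma\,\mathsf m(y)}{\|y\|}\le\frac\gamma b.$$

In particular, (14) holds. The first coordinate

$$v^{(1)}=\gamma_1\big(\phi+(y^{(1)})^2\phi'/r\big)$$

is even in $y^{(1)}$ and lies in $[\gamma_1\phi,1]$.

*Step 1: a periodic test detects the shift.* Let $\varphi(y)=(1+\sin y^{(1)})/2$. We have $\mathbb E\sin(u+\xi^{(1)})=e^{-1}\sin u$. By symmetry in the first coordinate,

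$$\mathbb E\varphi(Y_1)-\mathbb E\varphi(Y_0)=\frac1{2e}\,\mathbb E\big[\cos\tau(\xi^{(1)})\,\sin v^{(1)}(\xi)\big].$$

We treat the two terms of (16) in turn.

By (3), $\mathbb P(\|\xi\|>r_0)\le C\,\mathbb P(\|\xi\|>2r_0)$. Since $\mathsf m$ is radially nondecreasing, this gives $I\le C\,\mathbb E[\mathsf m(\xi);\|\xi\|>2r_0]$. Beyond radius $2r_0$ we have $\phi\ge\mathsf m/2$. Hence

$$J\,\mathbb E\sin v^{(1)}(\xi)\ge cI.$$

For the second term, apply Gaussian integration by parts conditionally on $A$. Using $|\xi^{(1)}|/(2A)=|G^{(1)}|\,\|G\|/\|\xi\|$, we get

$$\big|\mathbb E[\Pi'(\xi^{(1)})\sin v^{(1)}]\big|=\bigg|\mathbb E\bigg[\Pi(\xi^{(1)})\Big(\frac{\xi^{(1)}}{2A}\sin v^{(1)}-\partial_1\sin v^{(1)}\Big)\bigg]\bigg|\le\frac C{r_0}\,\mathbb E\big[\mathsf m(\xi)\big(|G^{(1)}|\|G\|+1\big)\big].$$

For $u\ge r_0$, conditioning on $G$ and using (3) gives

$$\mathbb E\big[|G^{(1)}|\|G\|;\ \|\xi\|>u\big]\le Cu^{-\alpha}\,\mathbb E\big[|G^{(1)}|\|G\|^{1+\alpha}\big]\le C\sqrt d\ \mathbb P(\|\xi\|>u).$$

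The function $\mathsf m$ is a positive mixture of the indicators $1\{\|y\|>u\}$ with $u\ge r_0$. So the second term is at most $CI\sqrt d/r_0\le CI/\Lambda$. We conclude that

$$\mathbb E\varphi(Y_1)-\mathbb E\varphi(Y_0)\ge(c-C/\Lambda)I.\tag{17}$$

*Step 2: the test can be restricted to a rare event.* Let $U=\{\|y\|>ar_0/8\}$ and $F(y)=\mathbb E(\varphi1_{U^c})(y+\xi)$. If $\|y\|\ge ar_0/4$ and $\mathbf e$ is a unit vector, Cauchy–Schwarz gives

$$|\partial_{\mathbf e}F(y)|=\bigg|\mathbb E\bigg[(\varphi1_{U^c})(y+\xi)\frac{\langle\mathbf e,G\rangle}{\sqrt{2A}}\bigg]\bigg|\le C\,\mathbb P(\|\xi\|\ge ar_0/8)^{1/2}\le C\Lambda^{-\alpha/2}.$$

If $v(y)\ne0$, then $\|y\|>r_0$ and $\|v(y)\|\le a\|y\|/4$. The segment from $\tau(y)$ to $\tau(y)+v(y)$ then stays at norm at least $ar_0/4$. Conditioning on $\xi_1$ therefore gives

$$\big|\mathbb E(\varphi1_{U^c})(Y_1)-\mathbb E(\varphi1_{U^c})(Y_0)\big|\le C\Lambda^{-\alpha/2}I.\tag{18}$$

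*Step 3: the factor $e^{2\lambda}$ costs little on that event.* By (3) and $\|Y_0\|\le2\|\xi_1\|+\|\xi_2\|$, we have $\mathbb P(Y_0\in U)\le C(\sqrt d/r_0)^\alpha$. Since $\Lambda\lambda\le\min\{1,r_0/b\}$, we also have $I\ge c\Lambda\lambda(\sqrt d/r_0)^\alpha$. Thus

$$(e^{2\lambda}-1)\,\mathbb P(Y_0\in U)\le CI/\Lambda.\tag{19}$$

Using $\varphi1_U$ as a test function, (17)–(19) yield

$$\mathsf H_{2\lambda}(Y_1\|Y_0)\ge(c-C\Lambda^{-1}-C\Lambda^{-\alpha/2})I.$$

Fix $\Lambda$ so large that the bracket is positive. By (3),

$$I=\int_0^1\mathbb P\big(\|\xi\|>\max\{r_0,bu\}\big)\,\mathrm du\ge c\int_0^1\Big(\frac h{h+\lambda+u}\Big)^\alpha\mathrm du.$$

If $h\le1$, this is at least $c\Psi_\alpha$ by Lemma 10(ii). If $h>1$, it is at least $c$. Together with (15), this proves (5) in Case 1.

**Case 2: $1/\Lambda<\lambda\le c_0d$.** We now shift many coordinates by half a period. Let $\ell=\lceil\Lambda'\lambda\rceil$, where $\Lambda'$ is fixed at the end, and put $c_0=1/(\Lambda+\Lambda')$. Then $\ell\le(\Lambda+\Lambda')\lambda\le d$.

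Let $\mathbf w\in\mathbb R^d$ have its first $\ell$ coordinates equal to $\pi$ and the rest zero. Set

$$r_0=C_1\max\{\sqrt d,b\sqrt\ell\},\qquad\Upsilon(y)=b\,\langle\mathbf w,y\rangle\,\chi(\|y\|/r_0).$$

We have $\|\nabla^2\Upsilon\|_{\rm op}\le Cb\sqrt\ell/r_0$, so (14) holds for a large constant $C_1\ge1$. Also $v(y)=\mathbf w$ when $\|y\|>2r_0$. Consider the set

$$E=\{\|y\|>r_0\}\cap\bigg\{\frac1\ell\sum_{i\le\ell}\cos y^{(i)}\le-\frac J{4e}\bigg\}.$$

Write $\xi_j=\sqrt{2A_j}\,G_j$. Given $(A_1,A_2)$, the coordinates of $Y_0$ are independent, and

$$\mathbb E[\cos Y_0^{(i)}\mid A_1,A_2]=e^{-A_2}\,\mathbb E_Z\cos\tau(\sqrt{2A_1}Z)\ge e^{-A_2}\,\mathbb E_Z\cos(a\sqrt{2A_1}Z)\ge0.\tag{20}$$

*The set $E$ under $Y_0$.* Condition on $(A_1,A_2)$. By (20) and Hoeffding's inequality, the second condition in $E$ has probability at most $e^{-c\ell}$. By Markov's inequality for the fourth moment, the first has probability at most $\min\{1,Cd(A_1+A_2)/r_0^2\}^2$.

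By (2), $\mathbb E\min\{1,sA\}\le2\mathbb E(1-e^{-sA})\le2s^{\alpha/2}$. Applying Cauchy–Schwarz conditionally and then averaging, we obtain

$$\mathbb P(Y_0\in E)\le Ce^{-c\ell}(\sqrt d/r_0)^\alpha.$$

*The set $E$ under $Y_1$.* For a large constant $C_2$, condition on values satisfying $A_1\ge C_2r_0^2/d$ and $A_2\le1$. This event has probability at least $c(\sqrt d/r_0)^\alpha$.

By (16) and Gaussian integration by parts,

$$\mathbb E_Z\cos\tau(\sqrt{2A_1}Z)\ge J-C/\sqrt{A_1}\ge J/2.$$

So the mean in (20) is at least $J/(2e)$. Hoeffding's inequality gives $\ell^{-1}\sum_{i\le\ell}\cos Y_0^{(i)}\ge J/(4e)$, except with probability $e^{-c\ell}$.

With probability at least $1/24$, we have both $\|G_1\|^2\ge d/2$ and $\|G_2\|^2\le2d$. In that case $\|\xi_1\|\ge\sqrt{C_2}\,r_0>2r_0$, so $Y_1=Y_0+\mathbf w$ and the first $\ell$ cosines change sign. Moreover,

$$\|Y_1\|\ge\big(a\sqrt{C_2}/2-2-\pi\big)r_0>r_0.$$

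Consequently,

$$\mathbb P(Y_1\in E)\ge c\,(1/24-e^{-c\ell})_+\,(\sqrt d/r_0)^\alpha.$$

None of these constants depends on $\Lambda'$. Since $\ell\ge\Lambda'\lambda>\Lambda'/\Lambda$, a large enough $\Lambda'$ gives

$$\mathbb P(Y_1\in E)-e^{2\lambda}\mathbb P(Y_0\in E)\ge c(\sqrt d/r_0)^\alpha\ge c\min\{1,(h/\sqrt\lambda)^\alpha\}.$$

Lemma 10(i) with $\lambda_0=1/\Lambda$, together with (15), completes the proof. ∎

### C.3 Proof of the lower bound in Theorem 6

Take $\tau(u)=au$ and $\Upsilon(y)=\gamma\|y\|^2/2$. Then $Y_0$ and $Y_1$ are centered isotropic Gaussians. The ratio of their variances is

$$1+s=\frac{1+(a+\gamma/b)^2}{1+a^2},\qquad\text{so that}\quad s\ge a\gamma/b.$$

Under the law of $Y_1$, the log-likelihood ratio is distributed as

$$L=\frac s2\|G\|^2-\frac d2\log(1+s)\ge\frac s2(\|G\|^2-d).$$

Hence

$$\mathsf H_{2\lambda}(Y_1\|Y_0)=\mathbb E(1-e^{2\lambda-L})_+\ge(1-e^{-h})\,\mathbb P\big(\|G\|^2-d\ge C(b\lambda+\sqrt d)\big).$$

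Zhang and Zhou (2020, Corollary 3) show that $\mathbb P(\|G\|^2-d\ge x)\ge c\exp(-C\min\{x,x^2/d\})$ for all $x>0$ and $d\ge1$, with absolute constants. By (15), it follows that $\delta^\star(\epsilon)\ge cq\min\{1,h\}e^{-Cz}$.

This is the claim when $h\le1$. When $h>1$, the hypothesis $h^2\le c_0\lambda$ gives $z\ge\lambda\ge h^2$. Then $1\ge he^{-z}$, and the claim follows after increasing $C$. ∎

### C.4 Proof of Theorem 4

Here $q=1$, $h\le1$ and $\epsilon/2\le\lambda\le\epsilon$. For $\alpha=2$, apply Theorem 6.

For $\alpha<2$, Lemma 10(ii) gives

$$\Psi_\alpha\asymp h^\alpha\int_0^1(h+\epsilon+u)^{-\alpha}\,\mathrm du\le1.$$

Thus (4) and (5) match. Evaluating the integral gives the three stated rates. ∎

## D Technical Lemmas

The first bound below uses the reflection coupling of Lindvall and Rogers (1986). The second is the drift-free case of the argument of Conforti (2023). We include the proof because our modulus of continuity has a jump at zero.

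**Lemma 9.** *Use the notation (7), and let $r=\|y-y'\|$. If $u$ is bounded and measurable, then*

$$N_vu(y)-N_vu(y')\le[u]_a\,\omega_v(r).$$

*If $u$ is also Lipschitz, then*

$$\log N_ve^u(y)-\log N_ve^u(y')\le[u]_a\,\omega_v(r).$$

*Proof.* We may assume $r>0$. Let $\mathbf e=(y-y')/r$, let $W$ be a standard Brownian motion, and let $\zeta$ be the first zero of $r+2\langle\mathbf e,W_t\rangle$. Then $W'_t=W_t-2\langle\mathbf e,W_{t\wedge\zeta}\rangle\mathbf e$ is a Brownian motion in the same filtration. For a bounded progressively measurable process $\beta$, set

$$X_t=y+\int_0^t\beta_s\,\mathrm ds+W_t,\qquad X'_t=y'+\int_0^t\beta_s\,\mathrm ds+W_t'.$$

The distance $\|X_t-X_t'\|=r+2\langle\mathbf e,W_{t\wedge\zeta}\rangle$ is a martingale. The reflection principle gives $\mathbb P(\zeta>v)=\mathbb P(2\sqrt v|Z|<r)$. Thus

$$\mathbb E[u(X_v)-u(X_v')]\le[u]_a\,\omega_v(r).\tag{21}$$

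Taking $\beta=0$ proves the first claim.

For the second, let $U(t,\cdot)=\log N_{v-t}e^u$. This function is bounded, continuous up to $t=v$, and smooth for $t<v$. It satisfies $\|\nabla U\|\le\operatorname{Lip}(u)$ and

$$\partial_tU+\tfrac12\operatorname{tr}\nabla^2U+\tfrac12\|\nabla U\|^2=0.$$

Choose $\beta_t=\nabla U(t,X_t)$. The resulting equation for $X$ has a strong solution, since its drift is bounded and locally Lipschitz on $[0,v)$. Itô's formula gives

$$\mathbb Eu(X_v)-U(0,y)=\frac12\,\mathbb E\int_0^v\|\beta_t\|^2\,\mathrm dt,$$

$$\mathbb Eu(X'_v)-U(0,y')=\mathbb E\int_0^v\Big(\langle\beta_t,\nabla U(t,X_t')\rangle-\tfrac12\|\nabla U(t,X_t')\|^2\Big)\mathrm dt\le\frac12\,\mathbb E\int_0^v\|\beta_t\|^2\,\mathrm dt.$$

Subtracting and using (21) completes the proof. ∎

**Lemma 10.** *Let $\alpha\in(0,2)$.*

*(i) If $\lambda\ge\lambda_0>0$, then $\Psi_\alpha(h,\lambda)\asymp\log\big(1+(h/\sqrt\lambda)^\alpha\big)$, with constants depending on $\lambda_0$.*

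*(ii) If $h\le1$ and $\lambda\le1$, then $\Psi_\alpha(h,\lambda)\asymp\int_0^1\big(\frac h{h+\lambda+u}\big)^\alpha\mathrm du$.*

*Proof.* For (i), we have $\sqrt{1+\lambda}/(u+\lambda)\asymp\lambda^{-1/2}$ uniformly in $u\in[0,1]$. The claim follows because $\log(1+sx)\le s\log(1+x)$ for $s\ge1$.

For (ii), the lower bound follows from $\log(1+x)\ge\frac12\min\{1,x\}$. For the upper bound, use $\log(1+x)\le x$ on the set $\{u+\lambda\ge h\}$. The complementary set is empty unless $\lambda<h$. In that case it contributes at most

$$\int_0^h\log\big(1+2(h/u)^\alpha\big)\,\mathrm du=Ch,$$

while the integral in (ii) is at least $3^{-\alpha}h$. ∎

## References

- J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.
- S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
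- B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
- A. Bertazzi, T. Johnston, G. O. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.
- R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. *Trans. Amer. Math. Soc.*, 95, 1960.
- K. Bogdan and T. Jakubowski. Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. *Comm. Math. Phys.*, 271, 2007.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- G. Conforti. Coupling by reflection for controlled diffusion processes: Turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations. *Ann. Appl. Probab.*, 2023. arXiv:2206.04009.
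- L. Dadi and V. Cevher. Generalization of noisy SGD in unbounded non-convex settings. *ICML*, 2025.
- B. Dupuis, M. Gürbüzbalaban, U. Şimşekli, J. Wang, S. Yıldırım and L. Zhu. Rényi differential privacy for heavy-tailed SDEs via fractional Poincaré inequalities. arXiv:2511.15634, 2025.
- A. Durmus, A. Eberle, A. Enfroy, A. Guillin and P. Monmarché. Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771, 2021.
- A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. *Electron. J. Probab.*, 24, 2019.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- L.-J. Huang, M. B. Majka and J. Wang. Strict Kantorovich contractions for Markov chains and Euler schemes with general noise. *Stochastic Process. Appl.*, 2022.
- K. Ito, Y. Kawano and K. Kashima. Privacy protection with heavy-tailed noise for linear dynamical systems. *Automatica*, 131, 2021.
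- S. Lin, E. D. Kolaczyk, A. Smith and E. Paquette. High-dimensional privacy-utility dynamics of noisy stochastic gradient descent on least squares. arXiv:2510.16687, 2025.
- T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14, 1986.
- D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.
- G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
- U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım and L. Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: Guarantees without gradient clipping. arXiv:2403.02051, 2024.
- C. C. Zawacki and E. H. Abed. Heavy-tailed privacy: The symmetric alpha-stable privacy mechanism. Preprint, 2025.
- A. R. Zhang and Y. Zhou. On the non-asymptotic and sharp lower tail bounds of random variables. *Stat*, 9, 2020. arXiv:1810.09006.
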